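\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\avg}[2]{\langle #1\rangle_{#2}}

\title{A characterization of Baxter's inequality for finite sections of the optimal causal filter}
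\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the stationary time series, among those whose past and future are at a positive angle, for which the finite sections of every optimal causal filter converge in $\ell_1$ with weight $k^\alpha$, $0<\alpha<1$. Convergence is equivalent to Baxter's inequality for all filters. It is also equivalent to the mere solvability of the infinite-past problem in weighted and unweighted $\ell_1$, and to an explicit pair of conditions on the spectral density. The first is a Muckenhoupt-type condition in a rescaled Wiener norm. The second says that the density has a bounded number of singular arcs at each scale; its necessity comes from Cohen's idempotent theorem. As a consequence, Baxter's inequality holds with one constant for all forecast horizons and all summable filters under short, long, seasonal and cyclical memory. For $\alpha=0$, solvability of the infinite-past problem still forces the density to have finitely many poles, but we construct a process for which that problem is solvable and the finite sections diverge.
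\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\{X_t\}_{t\in\Z}$ be a real, centered, second-order stationary process with spectral density $f$. In forecasting and in real-time signal extraction (\citealp{WM16}), one has to estimate a target
\[
Y_n=\sum_{k\in\Z}h_kX_{n-k}
\]
that involves values not yet observed. Write its best linear predictors from the infinite past $\{X_t\}_{t\le n}$ and from the sample $X_1,\dots,X_n$ as
\begin{equation}\label{eq:pred}
\widehat Y_n=\sum_{k=1}^{\infty}\hat h_kX_{n+1-k}\quad\text{and}\quad
\widehat Y_n^{(n)}=\sum_{k=1}^{n}\hat h_{k,n}X_{n+1-k}.
\end{equation}
The sequence $\{\hat h_k\}$ is the \textit{optimal causal filter}, and $\{\hat h_{k,n}\}$ is its \textit{finite section}. The former has a closed form, whereas only the latter can be applied to data. The standard link between the two is \textit{Baxter's inequality} with exponent $\alpha\ge0$,
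\begin{equation}\label{eq:Baxter}
\sum_{k=1}^{n}k^\alpha|\hat h_k-\hat h_{k,n}|\le C\sum_{k=n+1}^{\infty}k^\alpha|\hat h_k|<\infty,\qquad n\in\N.
\end{equation}
It says that, up to a constant factor, the finite section is as close to the optimal causal filter as a filter of length $n$ can be. Special cases underlie the theory of the autoregressive sieve bootstrap (\citealp{KPP11}) and the comparison of the Gaussian and Whittle likelihoods (\citealp{SRY21}). The inequality has been proved for one class of models at a time, which leaves the following question:
\begin{center}
\textit{Exactly which processes satisfy Baxter's inequality for every filter?}
\end{center}
We answer it for $\alpha>0$. Our standing hypothesis is the Helson--Szeg\H{o} condition, which is necessary and sufficient for the first expansion in (\ref{eq:pred}) to exist and be unique for every target of finite variance.

\subsection{Literature review and contributions}

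\noindent\textbf{Known sufficient conditions:}
\cite{B62,B63} treated positive spectral densities with summable Fourier coefficients. Multistep versions in this short memory setting are in \cite{F91} and \cite{SRY21}. Under long memory, \cite{IK06} proved (\ref{eq:Baxter}) with $\alpha=0$ for the one-step predictor, assuming that the moving average (MA) and autoregressive (AR) coefficients are regularly varying. For vector ARFIMA processes, \cite{IKP18} obtained the one-step inequality, and \cite{IY23} obtained $\ell_1$-convergence of the solutions of Toeplitz systems. See \cite{BS06} for the operator theory of finite sections.

Our starting point is \cite{Y23}, who reduced the problem for general filters to bounds on the $m$-step predictors that are uniform in $m$. For the long memory class of \cite{IK06}, with memory parameter $d$, the bound there has order $(m/n)^d$. It is not of the form (\ref{eq:Baxter}), and it grows with the horizon, so the filter must satisfy $\sum|k|^d|h_k|<\infty$. All of these long memory results concern a single pole at frequency zero, and their proofs use the exact asymptotics of the coefficients.

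\vspace{0.5em}
\noindent\textbf{A characterization:}
Theorem \ref{thm:main} shows that no model is needed. The finite sections converge, and (\ref{eq:Baxter}) holds, exactly when the infinite-past problem is solvable in the weighted and unweighted $\ell_1$ spaces. Equivalently, the $m$-step infinite predictor coefficients have bounded total mass and, in the sense of an $\alpha$-th moment, sit at lags $O(m)$. A tail bound of this kind appears as an auxiliary estimate in \cite{Y23}, Theorem 4.2. We also identify the spectral densities with this property. To our knowledge, this is the first necessary and sufficient condition for Baxter's inequality that allows long memory.

\vspace{0.5em}
\noindent\textbf{The unweighted inequality:}
Theorem \ref{thm:unweighted} gives (\ref{eq:Baxter}) with $\alpha=0$ for all summable filters, with one constant. It covers both frameworks of \cite{Y23}, as well as fractional Gaussian noise, long memory signals observed with noise, and seasonal and cyclical models with unequal memory parameters. Corollary \ref{cor:rates} treats ideal band-pass filters, whose coefficients are not summable.

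Theorem \ref{thm:zero} shows that the equivalence in Theorem \ref{thm:main} is false for $\alpha=0$. In $\ell_2$, \cite{T87} found an invertible Toeplitz operator whose finite sections fail, but this cannot happen there for a positive symbol. \cite{AMO26} give related negative results on norm control in Baxter's theorem for the nonlinear Fourier transform.

\vspace{0.5em}
\noindent\textbf{Method:}
We do not use the series expansion of the finite predictor on which the earlier long memory proofs rest. Instead we prove a maximum principle for covariance sequences, by an energy estimate localized with a Poisson kernel. For the necessity part we use the idempotent theorem of \cite{C60}. \cite{R67} applied that theorem to ideals with bounded approximate identities, and Theorem \ref{thm:zero}(i) is an instance of his idea. Theorem \ref{thm:main} needs a version that is uniform over all scales.

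\subsection{Organization}
Section \ref{sec:prelim} fixes notation, and Section \ref{sec:main} states the results. Section \ref{sec:unif} contains the uniform Baxter's inequality for multistep predictors. Section \ref{sec:proofs} completes the proof of the characterization, and Section \ref{sec:zero} deals with $\alpha=0$. Auxiliary lemmas and the verification of the examples are in Appendix \ref{app}.

\section{Preliminaries}\label{sec:prelim}

Integrals without limits are over the unit circle $\T$ with normalized Lebesgue measure. The Fourier coefficients of $g$ are $g[k]$, and $[g]_{\ge n}$ and $[g]_{<n}$ are the parts of its Fourier series with $k\ge n$ and $k<n$. Distances on $\T$ are arc lengths, derivatives are taken with respect to the angle, and $\avg{g}{I}$ is the mean of $g$ over an arc $I$.

Throughout, $\{X_t\}$ is purely nondeterministic, with innovation variance normalized to one. Thus $f=|\Psi|^2$, where $\Psi(z)=\sum_{j\ge0}\psi_jz^j$ is outer in $H^2$ and $\psi_0=1$. We put $\Phi(z)=1/\Psi(z)=1-\sum_{j\ge1}\phi_jz^j$.

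The map $X_{n-k}\mapsto z^k$ extends to an isometry into $L^2(f)$, which sends $Y_n$ to $H(z)=\sum h_kz^k$. Let $Q$ and $Q_n$ be the orthogonal projections of $L^2(f)$ onto the closed span of $\{z^k:k\ge0\}$ and onto $\PP_n=\mathrm{span}\{1,\dots,z^{n-1}\}$. Then $Q_nQ=Q_n$, and
\begin{equation}\label{eq:Q}
QH=\Phi[\Psi H]_{\ge0}=\sum_{k=1}^\infty\hat h_kz^{k-1},\qquad Q_nH=\sum_{k=1}^n\hat h_{k,n}z^{k-1}.
\end{equation}
We take the Taylor expansion in (\ref{eq:Q}) as the definition of $\hat h_k$. Each $\hat h_k$ is then a continuous functional of $H\in L^2(f)$. For $H=z^{-m}$, the coefficients in (\ref{eq:Q}) are the $m$-step infinite and finite predictor coefficients, written $\phi_k^m$ and $\phi_{k,n}^m$. We have
\begin{equation}\label{eq:em}
e_m:=\Phi[\Psi]_{<m}=1-z^mQz^{-m},\qquad \phi_k^m=\sum_{l=0}^{m-1}\psi_l\phi_{k+m-1-l}.
\end{equation}
The \textit{reflection} $g\mapsto z^{n-1}\bar g$ is an isometry of $L^2(f)$ that preserves $\PP_n$, so it commutes with $Q_n$.

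For $\beta\ge0$, let $\CC_\beta$ be the algebra of functions, or of their coefficient sequences, with $\|g\|_\beta=\sum_k(1+|k|)^\beta|g[k]|<\infty$. Thus $\CC_0=\ell_1$. For a fixed $\alpha\in(0,1)$ and a scale $s\in(0,1]$, we also use the submultiplicative norm
\[
\|g\|_{(s)}=\sum_{k\in\Z}(1+s|k|)^\alpha|g[k]|.
\]
If $s'\le s$, then $\|g\|_{(s')}\le\|g\|_{(s)}\le(s/s')^\alpha\|g\|_{(s')}$. The constants in $\lesssim$ and $\asymp$, and those denoted by $C$, may depend on $f$ and $\alpha$. They never depend on a point of $\T$, a scale, a horizon or a sample size.

For $\zeta\in\T$, let $I(\zeta,s)=\{\zeta e^{\ii\theta}:|\theta|\le s\}$. Fix a smooth even function $\chi:\R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $s\in(0,1]$ and $w=(1-s)\zeta$, define
\[
\chi_{\zeta,s}(\zeta e^{\ii\theta})=\chi(\theta/s)\quad(|\theta|\le\pi),\qquad
\kappa_{\zeta,s}(z)=\frac{s}{1-\bar wz},\qquad \lambda(\zeta,s)=|\Phi(w)|.
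\]
Note that $\|\kappa_{\zeta,s}\|_{(s)}\lesssim1$ and $|\kappa_{\zeta,s}(z)|\asymp s/(s+|z-\zeta|)$ on $\T$. Also, $|\kappa_{\zeta,s}|^2$ is $s/(2-s)$ times the Poisson kernel at $w$.

A \textit{bump at $(\zeta,s)$} is a smooth function $b$ supported in $I(\zeta,Cs)$ with $|b^{(l)}|\le Cs^{-l}$ for $0\le l\le4$. Integration by parts gives
\begin{equation}\label{eq:bump}
|b[k]|\lesssim s(1+s|k|)^{-4},\qquad\|b\|_{(s)}\lesssim1.
\end{equation}
If $b$ is a bump at $(\zeta,s)$, then so is $b/\kappa_{\zeta,s}$.

\section{Main results}\label{sec:main}

\begin{assumption}[Positive angle]
The spectral density satisfies
\begin{equation}\tag{HS}
\sup_I\ \avg{f}{I}\avg{f^{-1}}{I}<\infty,
\end{equation}
where $I$ ranges over all arcs.
\end{assumption}

\begin{assumption}[Wiener--Muckenhoupt condition]
For the given $\alpha\in(0,1)$,
\begin{equation}\tag{W$_\alpha$}
\sup_{\zeta\in\T,\ 0<s\le1}\ \avg{f}{I(\zeta,s)}\,\big\|\chi_{\zeta,s}f^{-1/2}\big\|_{(s)}^2<\infty.
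\end{equation}
\end{assumption}

Under (W$_\alpha$), the function $f^{-1/2}=|\Phi|$ has a continuous version. Whenever it does, we use that version and call its zeros the \textit{poles} of $f$. A closed arc $I$ is then called \textit{singular} if $\max_I|\Phi|>2\min_I|\Phi|$, that is, if $f$ varies on $I$ by a factor greater than four.

\begin{assumption}[Finiteness]
There is an $N<\infty$ such that
\begin{equation}\tag{F}
\text{any family of disjoint singular arcs of equal length has at most $N$ members.}
\end{equation}
\end{assumption}

\begin{remark}\label{rmk:HS}
(i) By \cite{HS60} and \cite{HMW73}, (HS) holds if and only if the past and future are at a positive angle. Equivalently, $X_n,X_{n-1},\dots$ is a Schauder basis of its closed span. Since $\|\cdot\|_{(s)}$ dominates the supremum norm, (W$_\alpha$) implies (HS).

(ii) Condition (HS) implies the same condition with Poisson means in place of means over arcs (\citealp{HMW73}). By Jensen's inequality, the Poisson mean of $f^{\pm1}$ at $w$ is at least $|\Phi(w)|^{\mp2}$. Since also $\avg{f}{I}\avg{f^{-1}}{I}\ge1$, we get
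\begin{equation}\label{eq:A2}
\avg{f^{\pm1}}{I(\zeta,s)}\asymp\frac1s\int f^{\pm1}|\kappa_{\zeta,s}|^2\asymp\lambda(\zeta,s)^{\mp2}.
\end{equation}
If $s'\le s$ and $\zeta'\in I(\zeta,Cs)$, then $|\kappa_{\zeta',s'}|\lesssim|\kappa_{\zeta,s}|$, and hence
\begin{equation}\label{eq:growth}
(s'/s)^{1/2}\lesssim\frac{\lambda(\zeta',s')}{\lambda(\zeta,s)}\lesssim(s/s')^{1/2}.
\end{equation}
\end{remark}

\begin{theorem}[Characterization of Baxter's inequality]\label{thm:main}
Assume (HS) and let $0<\alpha<1$. The following five statements are equivalent.
\begin{itemize}
\item[(a)] For $\beta=0$ and for $\beta=\alpha$, every filter $\{h_k\}\in\CC_\beta$ has $\{\hat h_k\}\in\CC_\beta$.
\item[(b)] $\displaystyle\sup_{m\in\N}\sum_{k=1}^\infty(1+k/m)^\alpha|\phi_k^m|<\infty$.
\item[(c)] Every filter $\{h_k\}\in\CC_\alpha$ has $\{\hat h_k\}\in\CC_\alpha$ and $\displaystyle\lim_{n\to\infty}\sum_{k=1}^nk^\alpha|\hat h_k-\hat h_{k,n}|=0$.
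\item[(d)] There is a constant $C$ such that, for all $\beta\in[0,\alpha]$, $\{h_k\}\in\CC_\beta$ and $n\in\N$,
\[
\sum_{k=1}^nk^\beta|\hat h_k-\hat h_{k,n}|\le C\sum_{k=n+1}^\infty k^\beta|\hat h_k|<\infty.
\]
\item[(e)] The spectral density satisfies (W$_\alpha$) and (F).
\end{itemize}
\end{theorem}

\begin{remark}
Nothing is lost by taking $\alpha<1$. For any $\alpha\ge1/2$, each of (a)--(d) gives $\Phi\in\CC_\alpha$, and a zero of $\Phi$ on $\T$ would contradict $f\in L^1$. Wiener's lemma then gives $\Psi\in\CC_\alpha$, which is Baxter's original setting. Long memory occurs only for $\alpha<1/2$.
\end{remark}

For the unweighted inequality, the density may be multiplied by an arbitrary short memory factor.

\begin{theorem}[Baxter's inequality for all summable filters]\label{thm:unweighted}
Let $f=f_0f_1$. Suppose that the spectral density $f_0$ satisfies (F) and (W$_\alpha$) for some $\alpha\in(0,1)$, and that $f_1\in\CC_0$ is strictly positive. Then there is a constant $C$ such that, for all $\{h_k\}\in\ell_1$ and $n\in\N$,
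\[
\sum_{k=1}^n|\hat h_k-\hat h_{k,n}|\le C\sum_{k=n+1}^\infty|\hat h_k|<\infty.
\]
\end{theorem}

The spectral conditions can be checked in the usual models. Below, $\ell$ and $\ell_j$ denote slowly varying functions.

\begin{prop}\label{prop:examples}
Conditions (W$_\alpha$) and (F) hold in each of the following cases.
\begin{itemize}
\item[(i)] $\{\psi_j\}$ and $\{\phi_j\}$ belong to $\CC_\alpha$.
\item[(ii)] $\psi_j\sim j^{d-1}\ell(j)$ and $\phi_j\sim cj^{-1-d}/\ell(j)$ as $j\to\infty$, where $c>0$ and $\alpha<d<1/2$.
\item[(iii)] $f$ is positive and continuously differentiable outside a set $\{\zeta_1,\dots,\zeta_r\}$, and $|f'|\lesssim f/\delta$, where $\delta$ is the distance to that set. Near $\zeta_j$ we have $f\asymp\delta^{-2d_j}\ell_j(1/\delta)$, with $\alpha<d_j<1/2$.
\end{itemize}
On the other hand, let $\delta$ be the distance to $\{1\}\cup\{e^{\pm\ii2^{-j}}:j\ge0\}$. If $f$ is proportional to $\delta^{-2d}$ with $\alpha<d<1/2$, then (W$_\alpha$) holds and (F) fails.
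\end{prop}

Cases (i) and (ii) are the two frameworks of \cite{Y23}; short memory with $\alpha=0$ is the case $f_0=1$ of Theorem \ref{thm:unweighted}. Case (iii) includes fractional Gaussian noise with Hurst index above $1/2$, seasonal ARFIMA and multi-factor Gegenbauer processes with positive memory parameters, and independent sums of these with white noise.

\begin{corollary}[Rates]\label{cor:rates}
Assume (W$_\alpha$) and (F).
\begin{itemize}
\item[(i)] For every $\{h_k\}\in\ell_1$,
\[
\sum_{k=1}^n|\hat h_k-\hat h_{k,n}|\lesssim\sum_{m=1}^\infty|h_{-m}|\Big(\frac m{m+n}\Big)^\alpha+\sum_{k=n}^\infty|h_k|.
\]
\item[(ii)] If $H$ is an ideal frequency-selective filter, that is, the indicator of $\{e^{\ii\theta}:\mu_1\le|\theta|<\mu_2\}$, and no jump of $H$ is a pole of $f$, then $\sum_{k=1}^n|\hat h_k-\hat h_{k,n}|=O(n^{-\alpha}\log n)$.
\end{itemize}
\end{corollary}

The last result describes what remains of Theorem \ref{thm:main} when $\alpha=0$. Part (i) does not assume (HS).

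\begin{theorem}[The endpoint $\alpha=0$]\label{thm:zero}
\leavevmode
\begin{itemize}
\item[(i)] If every $\{h_k\}\in\ell_1$ has $\{\hat h_k\}\in\ell_1$, then $1/f$ is continuous and $f$ has finitely many poles.
\item[(ii)] For each $d\in(0,1/2)$ there is a process with $f\asymp|1-z|^{-2d}$ such that every $\{h_k\}\in\ell_1$ has $\{\hat h_k\}\in\ell_1$, while for some $\{h_k\}\in\ell_1$,
\[
\limsup_{n\to\infty}\sum_{k=1}^n|\hat h_k-\hat h_{k,n}|=\infty.
\]
\end{itemize}
\end{theorem}

Thus for $\alpha=0$ we have a sufficient condition, a necessary condition, and a counterexample to the implication (a)$\Rightarrow$(c). We do not obtain a spectral characterization in that case.

\section{Uniform Baxter's inequality for multistep predictors}\label{sec:unif}

\subsection{The uniform inequality}

The sufficiency of the spectral conditions rests on the following theorem.

\begin{theorem}\label{thm:unif}
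Under the hypotheses of Theorem \ref{thm:unweighted}, we have $\sup_m\sum_k|\phi_k^m|<\infty$ and
\[
\Lambda:=\sup_{n\in\N}\sup_{t\in\Z}\|Q_nz^t\|_0<\infty.
\]
Moreover,
\begin{equation}\label{eq:unif}
\sum_{k=1}^n|\phi_k^m-\phi_{k,n}^m|\le\Lambda\sum_{k=n+1}^\infty|\phi_k^m|,\qquad m,n\in\N.
\end{equation}
\end{theorem}

\begin{remark}
(i) In case (ii) of Proposition \ref{prop:examples}, (\ref{eq:em}) and Karamata's theorem bound the right side of (\ref{eq:unif}) by $C\min\{1,\,m^d\ell(m)/(n^d\ell(n))\}$.

(ii) Let $T_n(f)$ be the covariance matrix of $X_1,\dots,X_n$. For $y\in\PP_n$ we have $T_n(f)^{-1}y=Q_n(y|\Phi|^2)$. Hence the norm of $T_n(f)^{-1}$ on $\ell_1$ is at most $\Lambda\|\Phi\|_0^2$ for every $n$. This extends the norm inequality of \cite{B63} to all the densities in Theorem \ref{thm:unweighted}.
\end{remark}

\subsection{Local estimates for the AR transfer function}

We assume (HS) in this subsection. For $g=\Phi$ or $g=|\Phi|$, consider the property
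\begin{equation}\label{eq:L}
\|\chi_{\zeta,s}\,g\|_{(s)}\lesssim\lambda(\zeta,s),\qquad\zeta\in\T,\ 0<s\le1.
\end{equation}
By (\ref{eq:A2}), this property for $g=|\Phi|$ is exactly (W$_\alpha$). In either case it makes $|\Phi|$ continuous. It also gives $\|bg\|_{(s)}\lesssim\lambda(\zeta,s)$ for every bump $b$ at $(\zeta,s)$: split $b$ into boundedly many bumps supported in arcs of radius $s$, and use (\ref{eq:growth}). If an arc $I=I(\zeta',s')$ is singular and $b=1$ on $I$, then
\begin{equation}\label{eq:sing}
\max_I|\Phi|\le2\big(\max_I|\Phi|-\min_I|\Phi|\big)\le4\sum_k|(bg)[k]|\min(1,s'|k|).
\end{equation}

\begin{lemma}\label{lem:K}
Property (\ref{eq:L}) for $g=\Phi$ is equivalent to
\begin{equation}\label{eq:K}
\|\Phi\kappa_{\zeta,s}\|_{(s)}\lesssim\lambda(\zeta,s),\qquad\zeta\in\T,\ 0<s\le1.
\end{equation}
\end{lemma}

\begin{proof}
Since $\chi_{\zeta,s}/\kappa_{\zeta,s}$ is a bump, (\ref{eq:K}) implies (\ref{eq:L}). Conversely, a dyadic partition of unity around $\zeta$ gives $\kappa_{\zeta,s}=\sum_j2^{-j}b_j$, where $j\ge0$, $2^js\le1$, and $b_j$ is a bump at $(\zeta,2^js)$. By (\ref{eq:growth}), $\|b_j\Phi\|_{(s)}\lesssim\lambda(\zeta,2^js)\lesssim2^{j/2}\lambda(\zeta,s)$. Summing over $j$ gives (\ref{eq:K}).
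\end{proof}

\begin{lemma}\label{lem:regular}
Suppose that (\ref{eq:L}) holds for $g=\Phi$ or for $g=|\Phi|$. If $s\le1/32$ and $I(\zeta,16s)$ is not singular, then, with $\lambda=\lambda(\zeta,s)$,
\[
\|\chi_{\zeta,s}\Phi\|_{(s)}\lesssim\lambda,\qquad\big\|\chi_{\zeta,s}|\Phi|\big\|_{(s)}\lesssim\lambda,\qquad\|\chi_{\zeta,s}\Psi\|_{(s)}\lesssim\lambda^{-1}.
\]
\end{lemma}

\begin{proof}
By (\ref{eq:A2}), $|\Phi|\asymp\lambda$ on $I(\zeta,16s)$. Choose $F\in C_c^\infty(\mathbb C)$ equal to $\log|x|$ on a sufficiently large fixed annulus. Then
\[
v:=\chi_{\zeta,8s}\log(|\Phi|/\lambda)=\chi_{\zeta,8s}\,F(\chi_{\zeta,16s}\,g/\lambda),
\]
and Lemma \ref{lem:comp} gives $\|v\|_{(s)}\lesssim1$. The second bound follows from $\chi_{\zeta,s}|\Phi|=\lambda\chi_{\zeta,s}e^v$.

Put $\tilde v=\log(|\Phi|/\lambda)-v$. Since $\Phi$ is outer, $\Phi=\lambda e^{V+\widetilde V}$, where
\[
V=v[0]+2[v]_{\ge1},\qquad\widetilde V(z)=\int\frac{\xi+z}{\xi-z}\,\tilde v(\xi),
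\]
the integral being in $\xi$. Clearly $\|e^{\pm V}\|_{(s)}\lesssim1$. As $\tilde v$ vanishes on $I(\zeta,8s)$, the function $\widetilde V$ is smooth and purely imaginary on $I(\zeta,2s)$.

Apply $|\log x|\le x^2+x^{-2}$ to $x=|\Phi|/\lambda(\zeta,\min(2^js,1))$. With (\ref{eq:A2}) and (\ref{eq:growth}), this shows that the mean of $|\tilde v|$ over $I(\zeta,2^js)$ is $\lesssim1+j$. Hence, on $I(\zeta,2s)$ and for $1\le l\le4$,
\[
|\widetilde V^{(l)}|\lesssim\int\frac{|\tilde v(\xi)|}{|\xi-\zeta|^{l+1}}\lesssim\sum_{j\ge0}(1+j)(2^js)^{-l}\lesssim s^{-l}.
\]
Thus $\chi_{\zeta,s}e^{\pm\widetilde V}$ are bumps at $(\zeta,s)$, which gives the first and third bounds.
\end{proof}

We next construct a Whitney-type partition of unity, assuming that $|\Phi|$ is continuous and that (F) holds. For $j\ge0$, put $s_j=2^{-j}$ and
\[
Z_j=\{\zeta\in\T:I(\zeta,s_j)\text{ is singular}\}.
\]
These sets are open and decreasing, and $Z_{j-1}$ contains the $s_j$-neighborhood of $Z_j$. A maximal disjoint family of arcs $I(\zeta,s_j)$ with $\zeta\in Z_j$ shows that $Z_j$ is covered by $N$ arcs of radius $2s_j$.

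Let $\rho_0=1$. For $j\ge1$, let $\rho_j$ be the convolution of the indicator of $Z_{j-1}$ with a standard mollifier of radius $s_j$. Then $0\le\rho_j\le1$, $\rho_j=1$ on $Z_j$, and $\rho_j$ is a sum of boundedly many bumps of scale $s_j$. The difference $\rho_j-\rho_{j+1}$ vanishes on $Z_{j+1}$. Splitting it into nonzero pieces supported in arcs of length $s_j/32$, we obtain
\begin{equation}\label{eq:whitney}
1-\rho_J=\sum_{0\le j<J}\ \sum_{b\in\BB_j}b,\qquad\#\BB_j\lesssim1.
\end{equation}
For $b\in\BB_j$, choose $\zeta_b$ with $b(\zeta_b)\ne0$. Then $b$ is a bump at $(\zeta_b,s_j)$ supported in $I(\zeta_b,s_j/32)$, and
\begin{equation}\label{eq:whitney2}
I(\zeta_b,s_j/2)\text{ is not singular},\qquad I(\zeta_b,4s_j)\text{ is singular if }j\ge2.
\end{equation}
In particular, Lemma \ref{lem:regular} applies at $(\zeta_b,s_j/32)$.

\begin{lemma}\label{lem:transfer}
Suppose that (\ref{eq:L}) holds for one of the functions $\Phi$ and $|\Phi|$, and that (F) holds. Then (\ref{eq:L}) holds for the other.
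\end{lemma}

\begin{proof}
Call the first function $g$ and the second $G$, and fix $(\zeta,s)$. Since $\int\rho_J\to0$, (\ref{eq:whitney}) gives $\chi_{\zeta,s}G=\sum_j\sum_{b\in\BB_j}\chi_{\zeta,s}bG$ in $L^1$. Only those $b$ whose support meets $I(\zeta,2s)$ contribute. By Lemma \ref{lem:regular},
\begin{equation}\label{eq:piece}
\|\chi_{\zeta,s}bG\|_{(s)}\lesssim\max(1,s/s_j)^\alpha\,\lambda(\zeta_b,s_j).
\end{equation}

First consider $s_j>s$. Here $\lambda(\zeta_b,s_j)\asymp\lambda(\zeta,s)$. For $s_j<8s$ this follows from (\ref{eq:growth}). For $s_j\ge8s$ it follows from (\ref{eq:A2}), because $I(\zeta,s)$ lies in the nonsingular arc $I(\zeta_b,s_j/2)$. At most five such values of $j$ contribute. Indeed, suppose that $b\in\BB_j$ and $b'\in\BB_{j'}$ both contribute, with $j'\ge j+5$ and $s_{j'}>s$. Then $I(\zeta_{b'},4s_{j'})\subset I(\zeta_b,s_j/2)$, contrary to (\ref{eq:whitney2}). So these terms total $\lesssim\lambda(\zeta,s)$, as do any remaining terms with $j\le1$.

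Now consider $s_j\le s$ and $j\ge2$. The singular arc $I(\zeta_b,4s_j)$ lies in $I(\zeta,7s)$. Let $b_0$ be a bump at $(\zeta,s)$ equal to one on $I(\zeta,7s)$. By (\ref{eq:A2}), (\ref{eq:sing}) and (\ref{eq:piece}), the total of these terms is at most a constant times
\[
\sum_k|(b_0g)[k]|\sum_{j:\,s_j\le s}(s/s_j)^\alpha\min(1,s_j|k|)\lesssim\sum_k|(b_0g)[k]|\,(s|k|)^\alpha\lesssim\lambda(\zeta,s).
\]
The first inequality uses $0<\alpha<1$.
\end{proof}

\subsection{Bounds for the infinite predictors}

The next proposition shows that a long-range forecast depends essentially only on frequencies near the singular arcs.

\begin{prop}\label{prop:local}
Assume (W$_\alpha$) and (F). Then (\ref{eq:K}) holds, and for $m\in\N$ and $1\le2^J\le m$,
\begin{equation}\label{eq:local}
\|Qz^{-m}\|_{(1/m)}\lesssim1,\qquad\big\|Q\big(z^{-m}(1-\rho_J)\big)\big\|_{(1/m)}\lesssim(2^J/m)^\alpha.
\end{equation}
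\end{prop}

\begin{proof}
Lemmas \ref{lem:transfer} and \ref{lem:K} give (\ref{eq:K}). For $\kappa=\kappa_{\zeta,s}$ and $w=(1-s)\zeta$, we shall use the identities
\begin{equation}\label{eq:shift}
[z^l\kappa]_{\ge0}=z^l\kappa\quad(l\ge0),\qquad[z^l\kappa]_{\ge0}=\bar w^{|l|}\kappa\quad(l<0).
\end{equation}

Let $b\in\BB_j$ with $j<J$. Take $(\zeta,s)=(\zeta_b,s_j)$, $\lambda=\lambda(\zeta,s)$ and $G=b\Psi/\kappa$. Lemma \ref{lem:regular} gives $\|G\|_{(s)}\lesssim1/\lambda$. By (\ref{eq:Q}) and (\ref{eq:shift}),
\[
Q(z^{-m}b)=\Phi\kappa\,\Big\{\sum_{l\ge m}G[l]z^{l-m}+\sum_{l<m}G[l]\bar w^{m-l}\Big\}.
\]
The $\|\cdot\|_{(1/m)}$-norm of the expression in braces is at most
\[
\sum_{l\ge m}|G[l]|(l/m)^\alpha+\sum_{l<m}|G[l]|(1-s)^{m-l}\le(sm)^{-\alpha}\|G\|_{(s)}.
\]
For $l<m$ we used $sm\le(1+s|l|)(1+s(m-l))$ and $(1+sx)(1-s)^x\le1$ for $x>0$. Since $1/m\le s$, (\ref{eq:K}) now gives $\|Q(z^{-m}b)\|_{(1/m)}\lesssim(2^j/m)^\alpha$. Summing over (\ref{eq:whitney}) proves the second bound in (\ref{eq:local}).

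For the first bound, choose $J$ with $2^J\le m<2^{J+1}$. It remains to bound $Q(z^{-m}b)$ when $b$ is a bump at some $(\zeta,s)$ with $s=1/m$. Define $\kappa$, $\lambda$ and $G$ as before; now we only know that $G\in L^2$. By (\ref{eq:shift}),
\begin{equation}\label{eq:compl}
z^{-m}b-Q(z^{-m}b)=\Phi\,[z^{-m}\kappa G]_{<0}=\Phi\kappa\sum_{l<m}G[l]\big(z^{l-m}-\bar w^{m-l}\big).
\end{equation}
Write $G=(\kappa^2\Psi)(b/\kappa^3)$. The first factor has no negative frequencies, and $\int|\kappa^2\Psi|\lesssim s/\lambda$ by the Cauchy--Schwarz inequality and (\ref{eq:A2}). The second factor is a bump. Hence, by (\ref{eq:bump}),
\[
|G[l]|\lesssim\frac s\lambda\sum_{k\le l}|(b/\kappa^3)[k]|\lesssim\frac s\lambda\big(1+s\max(-l,0)\big)^{-3}.
\]
Therefore $\sum_{l<m}|G[l]|(1+s(m-l))^\alpha\lesssim1/\lambda$. By (\ref{eq:K}), the right side of (\ref{eq:compl}) has bounded $\|\cdot\|_{(s)}$-norm. So does $z^{-m}b$, and the proof is complete.
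\end{proof}

\subsection{Proof of Theorem \ref{thm:unif}}

\noindent\textit{Step 1: three bounds for the infinite past.}
Let $\rho_j$ be the functions constructed from $f_0$. We claim that there are $M\ge1$ and numbers $\varepsilon(R)$, with $e^{-R}\le\varepsilon(R)\to0$ as $R\to\infty$, such that the following hold for $R\ge2$:
\begin{align}
&\|Qz^{-m}\|_0\le M,\qquad\|[Qz^{-m}]_{\ge Rm}\|_0\le\varepsilon(R);\label{eq:t1}\\
&\|B\|_0\le M,\qquad\sum_{|l|\ge R/s}|B[l]|\le\varepsilon(R),\qquad\text{where }B=\frac{|\Phi\kappa_{\zeta,s}|^2}{\lambda(\zeta,s)^2};\label{eq:t2}\\
&\big\|Q\big(z^{-m}(1-\rho_j)\big)\big\|_0\le\varepsilon(R)\qquad\text{if }m\ge R2^j.\label{eq:t3}
\end{align}
If $f_1=1$, this follows from Proposition \ref{prop:local}.

In general, normalize so that $\int\log f_0=\int\log f_1=0$, and let $\Phi_0$ and $Q^0$ correspond to $f_0$. By the Wiener--L\'evy theorem, $\Phi=D\Phi_0$, where $D$ and $D^{-1}=\sum_{l\ge0}d_lz^l$ belong to $\CC_0$. Thus $f\asymp f_0$, so (HS) holds, and
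\begin{equation}\label{eq:similar}
Qg=D\sum_{l\ge0}d_l\,Q^0(z^lg).
\end{equation}
Multiplication by a fixed element of $\CC_0$ preserves bounds of the form (\ref{eq:t1}) and (\ref{eq:t2}), with new $M$ and $\varepsilon$. This gives (\ref{eq:t2}). It also gives (\ref{eq:t1}): in (\ref{eq:similar}) with $g=z^{-m}$, the terms with $l<m$ have horizon at most $m$, and the others sum to $\sum_{l\ge m}d_lz^{l-m}$.

Finally, take $g=z^{-m}(1-\rho_j)$ and split (\ref{eq:similar}) at $l=m/2$. By (\ref{eq:local}) and $\|\rho_j\|_0\lesssim1$, we get $\|Qg\|_0\lesssim R^{-\alpha}+\sum_{l>R/2}|d_l|$. This is (\ref{eq:t3}).

\vspace{0.5em}
\noindent\textit{Step 2: reduction to a maximum principle.}
For $P\in\PP_n$, put
\[
u(g)=\int g\bar Pf,\qquad u_t=u(z^t),\qquad U=\sup_{t\in\Z}|u_t|<\infty,\qquad U_0=\max_{0\le t<n}|u_t|.
\]
We have $u(g)=u(Qg)=u(Q_ng)$, and $u(g)=\sum_tg[t]u_t$ for $g\in\CC_0$. Since $T_n(f)$ is invertible, the values $u_0,\dots,u_{n-1}$ can be prescribed arbitrarily. By duality, $\Lambda<\infty$ will therefore follow from
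\begin{equation}\label{eq:max}
U\lesssim U_0.
\end{equation}
Reflecting $P$ replaces $u_t$ by $\overline{u_{n-1-t}}$. Hence any bound for $|u_{-m}|$ in terms of $U$ and $U_0$ also holds for $|u_{n-1+m}|$.

Let $R\ge2$, to be chosen later, and write $\varepsilon=\varepsilon(R)$. In Steps 3 and 4, the implied constants do not depend on $R$. Suppose that $n\ge R^2$, and choose $s=2^{-j}$ with $R^2\le ns<2R^2$. For $m\le n/R$, (\ref{eq:t1}) gives $|u_{-m}|=|u(Qz^{-m})|\le MU_0+\varepsilon U$. Thus
\begin{equation}\label{eq:near}
|u_t|\le A:=MU_0+\varepsilon U\qquad\text{for }-n/R\le t\le n-1+n/R.
\end{equation}

\vspace{0.5em}
\noindent\textit{Step 3: a localized energy estimate.}
Fix $\zeta\in\T$, and let $\kappa$, $\lambda$, $w$ and $B$ correspond to $(\zeta,s)$. Put $q=P|\kappa|^2$. Since $f|\Phi|^2=1$, we also have $q=\lambda^2B\cdot Pf$, where $(Pf)[t]=\overline{u_t}$. As $R/s\le n/R$, (\ref{eq:t2}) and (\ref{eq:near}) give
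\[
|q[t]|\le\lambda^2(MA+\varepsilon U)\lesssim\lambda^2A,\qquad0\le t<n.
\]
Outside this range, the coefficients of $q$ are explicit, because $P\in\PP_n$ and $|\kappa|^2$ is a multiple of a Poisson kernel:
\[
q[-m]=w^mq[0],\qquad q[n-1+m]=\bar w^mq[n-1],\qquad m\ge1.
\]
It follows that
\begin{align*}
\int|P|^2|\kappa|^2f=\sum_tq[t]u_t
&\lesssim\lambda^2A\Big(nU_0+A\sum_{1\le m\le n/R}(1-s)^m+U\sum_{m>n/R}(1-s)^m\Big)\\
&\lesssim\frac{\lambda^2}{s}A\big(R^2U_0+A+e^{-R}U\big)\lesssim\frac{\lambda^2}s\big(R^2U_0+\varepsilon U\big)^2.
\end{align*}
By (\ref{eq:A2}), $\int|\kappa|^2f\lesssim s/\lambda^2$. The Cauchy--Schwarz inequality now gives a bound in which $\lambda$ has cancelled:
\begin{equation}\label{eq:energy}
\int|P|\,|\kappa_{\zeta,s}|^2f\lesssim R^2U_0+\varepsilon U,\qquad\zeta\in\T.
\end{equation}

\vspace{0.5em}
\noindent\textit{Step 4: long horizons.}
Let $m>n/R$, so that $m\ge R2^j$. By (\ref{eq:t3}),
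\[
|u_{-m}|\le|u(z^{-m}\rho_j)|+\big|u\big(Q(z^{-m}(1-\rho_j))\big)\big|\le\int\rho_j|P|f+\varepsilon U.
\]
Up to a constant, $\rho_j$ is dominated by a sum of boundedly many functions $|\kappa_{\zeta,s}|^2$. Combining (\ref{eq:energy}) with (\ref{eq:near}) and reflection, we obtain
\[
U\le C\big(R^2U_0+\varepsilon(R)U\big).
\]
Fix $R$ so that $C\varepsilon(R)\le1/2$. This proves (\ref{eq:max}) for $n\ge R^2$. For each of the finitely many remaining $n$, all norms on $\PP_n$ are equivalent, and $Q_nz^t$ is bounded in $L^2(f)$ uniformly in $t$. Hence $\Lambda<\infty$.

Finally, $Q_n=Q_nQ$ gives the identity
\begin{equation}\label{eq:identity}
Q_nH-[QH]_{<n}=Q_n[QH]_{\ge n}.
\end{equation}
Taking $H=z^{-m}$ yields (\ref{eq:unif}).\hfill$\Box$

\section{Proof of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:unweighted}}

By Theorem \ref{thm:unif}, $Q$ is bounded on $\CC_0$, and $Q_n$ has norm at most $\Lambda$ on $\CC_0$. The result follows from (\ref{eq:identity}), with $C=\Lambda$.\hfill$\Box$

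\subsection{Proof of Theorem \ref{thm:main}}

\noindent\textit{(e)$\Rightarrow$(d).}
Proposition \ref{prop:local} gives $\|Qz^{-m}\|_\beta\lesssim m^\beta$ for $0\le\beta\le\alpha$, so $Q$ is bounded on $\CC_\beta$. Multiplying the inequality of Theorem \ref{thm:unweighted} by $n^\beta$ gives (d).

\vspace{0.5em}
\noindent\textit{(d)$\Rightarrow$(c)} is immediate.

\vspace{0.5em}
\noindent\textit{(c)$\Rightarrow$(a).}
Only $\beta=0$ needs proof. By the Banach--Steinhaus theorem, the $Q_n$ are uniformly bounded on $\CC_\alpha$. By reflection, $Q_nz^{n-1+m}=\sum_k\phi_{k,n}^mz^{n-k}$, and so
\[
\sum_{k=1}^n(n+1-k)^\alpha|\phi_{k,n}^m|\lesssim(n+m)^\alpha.
\]
Divide by $n^\alpha$ and let $n\to\infty$. Since $\phi^m_{k,n}\to\phi^m_k$, Fatou's lemma gives $\sum_k|\phi_k^m|\lesssim1$. Thus $Q$ is bounded on $\CC_0$.

\vspace{0.5em}
\noindent\textit{(a)$\Rightarrow$(b).}
By the closed graph theorem, $Q$ is bounded on $\CC_0$ and on $\CC_\alpha$. Apply both bounds to $z^{-m}$.

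\vspace{0.5em}
\noindent\textit{(b)$\Rightarrow$(e).}
By (b) and (\ref{eq:em}), both $\|e_m\|_{(s)}$ and $\|z^{-m}e_m\|_{(s)}$ are $\lesssim(1+sm)^\alpha$. In particular, $\Phi=e_1$ is continuous on the closed disc. For $w=(1-s)\zeta$ and $z\in\T$, interchanging sums gives
\begin{align}
\frac{s\,\Psi(w)\Phi(z)}{z-w}&=s\sum_{m\ge1}w^{m-1}z^{-m}e_m(z),\label{eq:HSformula}\\
E_s(z):=\frac{\Phi(z)}{\Phi((1-s)z)}&=s\sum_{m\ge1}(1-s)^{m-1}e_m(z).\label{eq:Es}
\end{align}
(The first is the formula for discounted forecasts of \citealp{HS80}.) Both right sides have bounded $\|\cdot\|_{(s)}$-norm. So does $(z-w)/(1-\bar wz)=-w+(2-s)z\kappa_{\zeta,s}$. Multiplying (\ref{eq:HSformula}) by this function gives (\ref{eq:K}), and hence (\ref{eq:L}) for $g=\Phi$. By Lemma \ref{lem:transfer}, it only remains to prove (F).

We use four properties of $E_s$. For $0<s'\le s\le1$:
\begin{itemize}
\item[(E1)] $\|E_s\|_0\lesssim1$ and $|E_s(\zeta)-E_s(\zeta')|\lesssim(|\zeta-\zeta'|/s)^\alpha$;
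\item[(E2)] $|E_s(\zeta)|\,|1-E_{s'}(\zeta)|\lesssim(s'/s)^\alpha$;
\item[(E3)] $|E_s(\zeta)|\lesssim(s'/s)^\alpha$ if $I(\zeta,s')$ is singular;
\item[(E4)] $\max_I|E_s|\gtrsim1$ on every arc $I$ of length $s$.
\end{itemize}
Property (E1) follows from $\|E_s\|_{(s)}\lesssim1$. Property (E3) follows from (\ref{eq:sing}) with $b=\chi_{\zeta,s}$, and (E4) from (\ref{eq:A2}) and (\ref{eq:growth}). For (E2), put $w'=(1-s')\zeta$. The left side of (E2) equals
\[
|E_{s'}(\zeta)|\,\frac{|\Phi(w')-\Phi(\zeta)|}{\lambda(\zeta,s)}.
\]
The analytic function $G=\Phi\kappa_{\zeta,s}$ satisfies $\Phi(\zeta)=G(\zeta)$ and $\Phi(w')=(1+(1-s)s'/s)G(w')$. By (\ref{eq:K}), $|G(w')|\lesssim\lambda(\zeta,s)$ and $|G(w')-G(\zeta)|\lesssim(s'/s)^\alpha\lambda(\zeta,s)$. This proves (E2).

Suppose now that (F) fails. By thinning large families of disjoint singular arcs, we find for each $i\in\N$ a radius $t_i$ and singular arcs $I(\zeta_{i,l},t_i)$, $1\le l\le i$, whose centers are at mutual distances at least $it_i$. Necessarily $t_i\to0$.

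Fix a free ultrafilter $\UU$ on $\N$. Consider the discrete abelian group $\Gamma=\T^\N$ and its subgroup
\[
\Gamma_0=\{x\in\Gamma:\lim_\UU|x_i-1|/t_i<\infty\}.
\]
For $R\ge1$, define
\[
F_R(x)=\lim_\UU E_{Rt_i}(x_i),\qquad S=\{x\in\Gamma:F_R(x)\ne1\text{ for some }R\ge1\}.
\]
Let $x\in S$. By (E2), $F_R(x)\to0$ as $R\to\infty$. For the same reason,
\begin{equation}\label{eq:vanish}
\lim_\UU E_{\sigma_i}(x_i)=0\qquad\text{whenever }\sigma_i\in(0,1]\text{ and }\lim_\UU\sigma_i/t_i=\infty.
\end{equation}
Thus $1-F_R$ converges pointwise to the indicator $1_S$.

By (E1), each function $x\mapsto E_{Rt_i}(x_i)$ is a combination of characters of $\Gamma$ whose coefficients are bounded in $\ell_1$. It is therefore the Fourier--Stieltjes transform of a measure of bounded norm on the compact dual group. By weak$^*$ compactness, this property passes to pointwise limits. Hence $1_S$ is a Fourier--Stieltjes transform.

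For each $l$, the sequence $(\zeta_{i,l})_i$, defined arbitrarily for $i<l$, lies in $S$ by (E3). These sequences belong to different cosets of $\Gamma_0$. Lemma \ref{lem:coset} therefore gives a subgroup $\Gamma_1$ that meets infinitely many cosets of $\Gamma_0$, such that $S$ contains a translate of every finite subset of $\Gamma_1$.

Fix $K\in\N$. By the pigeonhole principle, two elements of $\Gamma_1$ in different cosets of $\Gamma_0$ have $\UU$-limits in $\T$ at distance less than $1/K$. Their quotient $x=(e^{\ii\theta_i})_i$, with $|\theta_i|\le\pi$, satisfies
\[
\lim_\UU|\theta_i|/t_i=\infty,\qquad\lim_\UU K|\theta_i|<1.
\]
Choose $y$ with $y,yx,\dots,yx^K\in S$, and put $\sigma_i=K|\theta_i|$. By (\ref{eq:vanish}), $E_{\sigma_i}$ tends to zero along $\UU$ at each of the points $y_ie^{\ii l\theta_i}$, $0\le l\le K$. These points divide an arc $I_i$ of length $\sigma_i$ into $K$ equal parts. By (E1),
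\[
\lim_\UU\max_{I_i}|E_{\sigma_i}|\lesssim K^{-\alpha},
\]
with a constant independent of $K$. For large $K$ this contradicts (E4). Hence (F) holds.\hfill$\Box$

\subsection{Proof of Corollary \ref{cor:rates}}

Part (i) follows from statements (b) and (d) of Theorem \ref{thm:main}, since $\hat h_k=h_{k-1}+\sum_{m\ge1}h_{-m}\phi_k^m$.

For (ii), constants may depend on $H$. Fix $j$ so large that $\rho_j$ vanishes near the jumps of $H$, and put $\eta=1-\rho_j$. The error map $\Delta_ng=Q_ng-[Qg]_{<n}$ is continuous from $L^2(f)$ to $\PP_n$. Since $\rho_jH$ is smooth, part (i) gives $\|\Delta_n(\rho_jH)\|_0\lesssim n^{-\alpha}$.

By (\ref{eq:K}), (\ref{eq:whitney}) and Lemma \ref{lem:regular}, both $\Phi$ and $G=\eta\Psi$ belong to $\CC_\alpha$. Also, $Q(z^t\eta)=\Phi[z^tG]_{\ge0}$. For $t<n$, (\ref{eq:identity}) gives
\[
\|\Delta_n(z^t\eta)\|_0\le\Lambda\sum_{k+l\ge n-t}|\Phi[k]|\,|G[l]|\lesssim(n-t)^{-\alpha}.
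\]
For $t\ge n$, reflection gives $\|Q_n(z^t\eta)\|_0\le\Lambda\|Q(z^{n-1-t}\eta)\|_0$. This quantity and $\|[Q(z^t\eta)]_{<n}\|_0$ are both $\lesssim\sum_{|l|>t-n}|G[l]|\lesssim(1+t-n)^{-\alpha}$.

Since $\eta^2f$ is bounded, $\eta H=\sum_th_tz^t\eta$ converges in $L^2(f)$. Using $|h_t|\lesssim(1+|t|)^{-1}$, we conclude that
\[
\|\Delta_n(\eta H)\|_0\lesssim\sum_{t\in\Z}(1+|t|)^{-1}(1+|n-t|)^{-\alpha}=O(n^{-\alpha}\log n).
\]
This proves (ii).\hfill$\Box$

\section{The endpoint $\alpha=0$}\label{sec:zero}

\subsection{Proof of Theorem \ref{thm:zero}(i)}

By the closed graph theorem, $\sup_m\|e_m\|_0<\infty$. Hence $\Phi=e_1\in\CC_0$, and (\ref{eq:Es}) gives $\sup_s\|E_s\|_0<\infty$. Let $Z$ be the zero set of $\Phi$ on $\T$. As $s\to0$, we have $1-E_s\to1_Z$ pointwise. So $1_Z$ is a Fourier--Stieltjes transform on the group $\T$ with the discrete topology.

Suppose that $Z$ is infinite. By Lemma \ref{lem:coset} with $\Gamma_0=\{1\}$, it contains a translate of every finite subset of some infinite subgroup of $\T$. Such a subgroup is dense, so $Z$ is $\varepsilon$-dense for every $\varepsilon>0$. As $Z$ is closed, $Z=\T$. This contradicts $\Phi(0)=1$.\hfill$\Box$

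\subsection{Proof of Theorem \ref{thm:zero}(ii)}

We perturb the ARFIMA density by factors close to $\exp(2a(\theta)\cos N\theta)$, with $a$ supported near the pole. The infinite predictor involves only exponentials of $a$. A finite predictor of length $n\ll N$ involves the quotient $\RR(a)$, where
\[
\RR=\II_1/\II_0,\qquad\II_l(x)=\frac1{2\pi}\int_{-\pi}^\pi e^{2x\cos t}\cos(lt)\,dt.
\]
The function $\RR$ is not entire, so the Wiener norm of $\RR(a)$ is not controlled by that of $a$. This phenomenon is classical (\citealp{HKKR59}); Step 1 proves the case that we need.

\vspace{0.5em}
\noindent\textit{Step 1.}
We show that there is a constant $M$ with the following property. For all $K>0$ and $0<s<1/5$, there is a smooth real even function $a$, supported in $\{s\le|\theta|\le5s\}$, with $\|a\|_0\le M$ and $\|\RR(a)\|_0>K$.

We have $\RR=\II_0'/(2\II_0)$ and $\II_0(\ii y)=J_0(2y)$, and the Bessel function $J_0$ has a zero in $(0,4)$. So $\RR$ has a pole in $|x|<2$, and
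\begin{equation}\label{eq:diverge}
\sum_{l\ge0}2^l|\RR^{(l)}(0)|/l!=\infty.
\end{equation}
On $\T^J$, let $b=(2/J)\sum_{j=1}^J\cos\theta_j$. There are $2^l\binom Jl$ frequencies with $l$ entries equal to $\pm1$ and all other entries zero. By symmetry and integration by parts, the Fourier coefficient of $\RR(b)$ at each of them is
\[
\int_{\T^J}\RR(b)\prod_{j\le l}\cos\theta_j=\Big(\frac2J\Big)^l\int_{\T^J}\RR^{(l)}(b)\prod_{j\le l}\sin^2\theta_j=J^{-l}\big(\RR^{(l)}(0)+o(1)\big)
\]
as $J\to\infty$, since $b\to0$ in measure. By (\ref{eq:diverge}), we can fix $J$ so that the sum $K'$ of the absolute values of the Fourier coefficients of $\RR(b)$ exceeds $K$.

Put $b_L(\theta)=b(L\theta,L^2\theta,\dots,L^J\theta)$, $\zeta=e^{3\ii s}$ and $a=(\chi_{\zeta,s}+\chi_{\bar\zeta,s})b_L$. Then $\|a\|_0\le M$ by (\ref{eq:bump}). For $\chi_*=\chi_{\zeta,s/2}$ we have $\chi_*\RR(a)=\chi_*\RR(b_L)$. As $L\to\infty$, the integers $\sum_j\nu_jL^j$ belonging to distinct $\nu\in\Z^J$ move apart, so $\|\chi_*\RR(b_L)\|_0\to K'\|\chi_*\|_0$. Hence $\|\RR(a)\|_0>K$ for large $L$.

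\vspace{0.5em}
\noindent\textit{Step 2.}
Let $f_*$ be a spectral density that is bounded away from zero, and let $a$ be as in Step 1. Put $v=[z^Na]_{\ge N/2}$. Then $v$ has real coefficients, $\|v\|_0\le M$, and $\|v-z^Na\|_0\to0$ as $N\to\infty$. We claim that, for some $n=2p+1$ and all large $N$, the density $f=f_*|e^v|^2$ satisfies
\begin{equation}\label{eq:large}
\|Q_nz^{p-N}\|_0>K.
\end{equation}
Indeed, $e^{2a\cos N\theta}=\sum_{l\in\Z}\II_l(a)z^{lN}$. So the Riemann--Lebesgue lemma gives, for each $t\in\Z$,
\[
\int z^tf\to\int z^tf_*\II_0(a),\qquad\int z^{t-N}f\to\int z^tf_*\II_1(a)\qquad(N\to\infty).
\]
By the normal equations, $z^{-p}Q_nz^{p-N}$ therefore converges to the projection of $\RR(a)$, in $L^2(f_*\II_0(a))$, onto the trigonometric polynomials of degree at most $p$. As $p\to\infty$, these projections converge to $\RR(a)$ coefficientwise. The claim follows from Fatou's lemma.

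\vspace{0.5em}
\noindent\textit{Step 3.}
Start from $\Psi_0=(1-z)^{-d}$. Define $\Psi_r=\Psi_{r-1}e^{v_r}$ inductively, where $v_r$ comes from Step 2 with $f_*=|\Psi_{r-1}|^2$ and $K=r$. At each stage, $s$ is less than one tenth of its previous value, and $N$ is so large that $\|v_r-z^Na\|_0\le s$. Let $\Phi_r=1/\Psi_r$, let $Q^r$ be the corresponding projection, and put $L_r=\sup_{t\in\Z}\|Q^rz^t\|_0$. Each $L_r$ is finite, by Proposition \ref{prop:examples} and Theorem \ref{thm:unif}. We show that, if $s$ is small enough and $N$ large enough at stage $r$, then
\begin{equation}\label{eq:Lr}
L_r\le\max\big\{L_{r-1}+2^{-r},\ e^{2M}(L_0+1)+1\big\}.
\end{equation}

The coefficients of $\Psi_0$ tend to zero. So (\ref{eq:em}) gives $\|Q^0z^{l-m}-z^lQ^0z^{-m}\|_0\to0$ as $m\to\infty$, for each $l$. By (\ref{eq:similar}) with $D=\Phi_{r-1}/\Phi_0$ and dominated convergence, $\|Q^{r-1}z^{-m}-Q^0z^{-m}\|_0\to0$. We can therefore choose $m_r$, before choosing $s$, so that
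\[
\|Q^{r-1}z^{-m}\|_0\le L_0+1\qquad\text{for }m>m_r.
\]
We require $N>2m_r$.

If $m\le m_r$, then $[\Psi_r]_{<m}=[\Psi_{r-1}]_{<m}$, and (\ref{eq:em}) gives
\[
\|Q^rz^{-m}-Q^{r-1}z^{-m}\|_0\le e^M\|v_r\Phi_0\|_0\,\|D\|_0\,\big\|[\Psi_{r-1}]_{<m_r}\big\|_0.
\]
Since $a=a\chi_{1,5s}$, property (\ref{eq:L}) for $\Phi_0$ gives $\|v_r\Phi_0\|_0\lesssim s^d$. So the right side is at most $2^{-r}$ for small $s$.

If $m>m_r$, write $e^{v_r}=\sum_{l\ge0}c_lz^l$, so that $Q^rz^{-m}=e^{-v_r}\sum_lc_lQ^{r-1}z^{l-m}$. We have $\|Q^{r-1}z^{l-m}\|_0\le L_0+1$ unless $1\le m-l\le m_r$. Each of these $m_r$ exceptional indices satisfies $l\ge1$, and hence $|c_l|\le\int|e^{v_r}-1|\lesssim s$. Therefore
\[
\|Q^rz^{-m}\|_0\le e^{2M}(L_0+1)+Cs\,m_rL_{r-1}.
\]
This proves (\ref{eq:Lr}), and so $\sup_rL_r<\infty$.

\vspace{0.5em}
\noindent\textit{Step 4.}
The functions $a$ used at different stages have disjoint supports, and the values of $s$ are summable. Hence $\sum_rv_r$ converges boundedly on $\T$ to some $V\in H^\infty$ with real coefficients and $V(0)=0$. The outer function $\Psi=\Psi_0e^V$ defines a process with $f\asymp|1-z|^{-2d}$.

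The Taylor coefficients of $\Psi_r$ and $\Phi_r$ converge to those of $\Psi$ and $\Phi$. By (\ref{eq:em}) and Fatou's lemma, $\sup_m\sum_k|\phi_k^m|\le\sup_rL_r$. Thus $Q$ is bounded on $\ell_1$.

For fixed $n$ and $N$, inequality (\ref{eq:large}) is stable under small changes of the density in $L^1$. Moreover, $\int\big||\Psi_r|^2-|\Psi_{r-1}|^2\big|\to0$ as $s\to0$ at stage $r$. By taking the successive values of $s$ small enough, we ensure that (\ref{eq:large}) from every stage remains true for the limit density. Then the norms of $Q_n$ on $\ell_1$ are unbounded. The Banach--Steinhaus theorem gives $H\in\CC_0$ with $\sup_n\|Q_nH\|_0=\infty$, whereas $\|QH\|_0<\infty$.\hfill$\Box$

\appendix

\section{Technical lemmas}\label{app}

The first lemma is a scale-invariant form of the classical smooth functional calculus in weighted Wiener algebras (see \citealp{K70} for background).

\begin{lemma}\label{lem:comp}
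Let $0<\alpha<1$ and $F\in C_c^\infty(\mathbb C)$. If $g$ is supported in $I(\zeta,Ms)$ and $\|g\|_{(s)}\le M$, then $\|F(g)\|_{(s)}\le C(M,F,\alpha)$.
\end{lemma}

\begin{proof}
Regard $F$ as a function on $\R^2$ and apply Fourier inversion. It then suffices to bound $\|e^{\ii tg}\|_{(s)}$ by a polynomial in $|t|$, for real $g$ and $t$.

Put $R=(1+|t|)^{1/\alpha}$ and write $g=g_1+g_2$, where $g_1$ contains the frequencies $|k|\le R/s$. Then $\|tg_2\|_0\le M$. The weight $(1+s|k|)^\alpha$ is subadditive, so $\|g_2^l\|_{(s)}\le l\|g_2\|_{(s)}\|g_2\|_0^{l-1}$. Hence $\|e^{\ii tg_2}\|_{(s)}\le1+|t|Me^M$.

Let $b$ be a bump at $(\zeta,s)$ equal to one on the support of $g$, and put $G=be^{\ii tg_1}$. The function $g_1$ is real, and $|g_1^{(l)}|\le M(R/s)^l$. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\|G\|_{(s)}\lesssim s^{-1/2}\big(\|G\|_{L^2}+s^2\|G''\|_{L^2}\big)\lesssim(1+|t|)^2R^2.
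\]
The identity $e^{\ii tg}=1-b+Ge^{\ii tg_2}$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:coset}
Let $\Gamma_0$ be a subgroup of a discrete abelian group $\Gamma$. Suppose that $S\subset\Gamma$ meets infinitely many cosets of $\Gamma_0$, and that $1_S$ is the Fourier--Stieltjes transform of a finite complex measure on the dual group. Then there is a subgroup $\Gamma_1$ that meets infinitely many cosets of $\Gamma_0$, such that $S$ contains a translate of every finite subset of $\Gamma_1$.
\end{lemma}

\begin{proof}
The theorem of \cite{C60} states that such a set $S$ belongs to the Boolean algebra generated by the cosets of subgroups of $\Gamma$. Thus $S$ is a finite union of sets $A\setminus(A_1\cup\dots\cup A_r)$, where $A$ and $A_l\subset A$ are cosets. We may assume that each $A_l$ has infinite index in $A$, by splitting $A$ into cosets of the intersection of the subgroups that have finite index.

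One of these sets meets infinitely many cosets of $\Gamma_0$. Let its $A$ be a coset of $\Gamma_1$, and let $F\subset\Gamma_1$ be finite. By a lemma of \cite{N54}, a group is not a finite union of cosets of subgroups of infinite index. So some $y\in A$ lies outside all the sets $A_lx^{-1}$ with $l\le r$ and $x\in F$. Then $yF\subset S$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
We use Karamata's theorem and Potter's bounds (\citealp{BGT89}, Chapter 1).

(i) Here $f\asymp1$, and (\ref{eq:Q}) gives statement (a) of Theorem \ref{thm:main}.

(ii) By (\ref{eq:em}),
\[
\sum_{k\ge1}(1+k/m)^\alpha|\phi_k^m|\le\sum_{l=0}^{m-1}|\psi_l|\sum_{j\ge m-l}(1+j/m)^\alpha|\phi_j|\lesssim\sum_{l=0}^{m-1}\frac{|\psi_l|}{(m-l)^d\,\ell(m-l)}\lesssim1,
\]
where the last sum is estimated by splitting it at $l=m/2$. This is statement (b), so it remains to check (HS).

Since $\Psi(r)\to\infty$ as $r\uparrow1$, we have $\Phi(z)=\sum_{j\ge1}\phi_j(1-z^j)$. Hence $|\Phi(e^{\ii\theta})|\asymp|\theta|^d/\ell(1/|\theta|)$ for small $\theta$. The upper bound comes from $\sum_j|\phi_j|\min(2,j|\theta|)$. The lower bound comes from the real part, because $\phi_j>0$ for large $j$.

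Suppose that $\Phi(\zeta)=0$ for some $\zeta\in\T\setminus\{1\}$. Then $|\Phi((1-s)\zeta)|\lesssim s^d/\ell(1/s)$. But $(1-z)\Psi$ has coefficients $o(\psi_j)$, so $\Psi((1-s)\zeta)=o(s^{-d}\ell(1/s))$. This contradicts $\Phi\Psi=1$. Thus $f\asymp|\theta|^{-2d}\ell(1/|\theta|)^2$ near $\theta=0$ and $f\asymp1$ elsewhere, which gives (HS).

(iii) Put $g=f^{-1/2}$. Regular variation gives $\avg{f}{I}\max_Ig^2\lesssim1$ for all arcs $I$, and hence (HS). Since $|(\log f)'|\lesssim1/\delta$, a singular arc of radius $s$ lies within distance $Cs$ of a pole. This gives (F).

Choose $d'$ and $p\in(1,2)$ with $\alpha<1-1/p<d'<\min_jd_j$. Write $\lambda=\lambda(\zeta,s)$ and $\delta_s=\min(1,\delta/s)$. On $I(\zeta,2s)$ we have
\begin{equation}\label{eq:ex}
g\lesssim\lambda\delta_s^{d'},\qquad s|g'|\lesssim\lambda\delta_s^{d'-1},\qquad\int_{I(\zeta,2s)}\delta_s^{-\tau}\lesssim s\quad\text{for each }\tau\in(0,1).
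\end{equation}
So $G=\chi_{\zeta,s}g$ is absolutely continuous, and $\|G\|_{L^p}+s\|G'\|_{L^p}\lesssim\lambda s^{1/p}$. By the H\"older and Hausdorff--Young inequalities,
\[
\|G\|_{(s)}\lesssim\Big(\sum_k(1+s|k|)^{(\alpha-1)p}\Big)^{1/p}\lambda s^{1/p}\lesssim\lambda.
\]
This is (W$_\alpha$).

In the last example, the gaps between the poles have geometrically decreasing lengths, so the integral bound in (\ref{eq:ex}) still holds. It gives (HS) and $\lambda(\zeta,s)\asymp(s+\delta(\zeta))^d$, and hence the other two bounds in (\ref{eq:ex}) almost everywhere. The same argument proves (W$_\alpha$). Condition (F) fails because there are infinitely many poles.
\end{proof}

\end{document}
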